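\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\makeatletter
\renewcommand\section{\@startsection{section}{1}{\z@}%
  {-3.5ex \@plus -1ex \@minus -.2ex}{2.3ex \@plus.2ex}%
  {\centering\normalfont\scshape}}
\makeatother

\newcommand{\bu}{\bm{u}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newtheorem*{theorem}{Theorem}

\title{A short proof of a matrix concentration inequality for products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,X_2,\dots$ be independent, uniformly bounded, positive semidefinite $d\times d$ random matrices with the same mean, and put
\begin{equation}\label{eq:Zn}
  Z_n=(I-\alpha X_n)\cdots(I-\alpha X_1).
\end{equation}
For small $\alpha>0$ and an explicit variance parameter $\sigma^2$, Baghal proved that
\begin{equation}\label{eq:old}
  \bP\left(\|Z_n-\bE[Z_n]\|\ge t\right)\le 2d^2\exp\left(\frac{-t^2}{\alpha\sigma^2}\right),\qquad t\ge0.
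\end{equation}
We give a short, self-contained proof that uses one martingale and the convexity of $\cosh\sqrt{s}$. Under the same hypotheses, the proof removes the factor $d^2$ and multiplies the exponent by $d$.
\end{abstract}

\section*{1. Motivation}

When stochastic gradient descent with step size $\alpha$ is run on a consistent least squares problem, a product of the form \eqref{eq:Zn} maps the initial error to the error after $n$ steps. Inequality \eqref{eq:old}, the main theorem of \cite{Baghal}, bounds the fluctuations of this map by a quantity that does not depend on $n$. Its original proof treats the $d^2$ entries of $Z_n$ separately and then recombines them in the Frobenius norm. That norm comes from an inner product, so it can be handled directly, with no more work than a single entry requires.

\section*{2. Contribution}

We prove \eqref{eq:old} from first principles. The proof in \cite{Baghal} builds a rescaled martingale for each entry, applies Azuma's inequality \cite{Azuma} with a different threshold in each row, and takes a union bound. Ours follows the whole matrix at once and needs no rescaling, choice of thresholds or union bound. It also quotes no concentration theorem. In place of Azuma's inequality, it uses Markov's inequality and the fact that a convex function lies below its chords.

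The passage through the entries is also the source of both explicit dimensional factors in \eqref{eq:old}: the $d^2$ in front and a factor $d$ in the definition of $\sigma^2$. Omitting it gives the stronger bound \eqref{eq:new} below, from which both have disappeared.

\section*{3. Related Work}

The closest work is \cite{Baghal}, which contains the only earlier proof of \eqref{eq:old} that we know. We keep its two deterministic observations: the partial products are contractions, and along each eigenvector of the mean the squared increments are bounded by a geometric sequence. Its scalar martingales are, up to scaling and centering, the entries of ours in that eigenbasis.

Our martingale is the Doob martingale of the product. Kathuria, Mukherjee and Srivastava \cite{KMS} combined it with the matrix Freedman inequality to sharpen a bound of Henriksen and Ward \cite{HW} for products of factors $I+X_k/n$. Huang, Niles-Weed, Tropp and Ward \cite{HNTW} use the same decomposition in recursive form, together with uniform smoothness of the Schatten classes. Their results cover far more general products, and they can be sharper when the operator norm is much smaller than the Frobenius norm. Chen, Huang, Kueng and Tropp \cite{CHKT} use a vector martingale to avoid dimensional factors for a product of random unitaries acting on a fixed vector.

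The probabilistic part of our argument amounts to Azuma's inequality in a Euclidean space, which is a case of a theorem of Pinelis \cite[Theorem 3.5]{Pinelis}; see also \cite{KS}. The idea of tracking the hyperbolic cosine of the norm is taken from \cite{Pinelis}, where that function is estimated through its second derivative. We estimate it by Hoeffding's chord argument \cite{Hoeffding}, applied to the squared norm. We claim no novelty for these tools. The point of this note is that together they give a simpler proof of \eqref{eq:old} and a better bound.

\section*{4. Concentration bound}

Write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. Write $\|\cdot\|_F$ for the Frobenius norm, with inner product $\langle M,Y\rangle=\operatorname{tr}(M^TY)$.

The hypotheses are those of \cite{Baghal}. The matrices $X_k$ are independent and positive semidefinite, with $\bE[X_k]=\Sigma$ and $\|X_k\|\le r$ almost surely. Fix an orthonormal basis $\bu_1,\dots,\bu_d$ with $\Sigma\bu_i=\lambda_i\bu_i$. Let $c_i\ge0$ be the least constant such that, for every $k$,
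\begin{equation}\label{eq:c}
  \|(X_k-\Sigma)\bu_i\|\le c_i\lambda_i\quad\text{almost surely}.
\end{equation}
(If $\lambda_i=0$, then $\bu_i^TX_k\bu_i\ge0$ has mean zero, so $X_k\bu_i=0$ almost surely and $c_i=0$.) The variance parameter is
\[
  \sigma^2:=\frac{4d}{3}\sum_{i=1}^d c_i^2\lambda_i .
\]
We take $\sigma>0$, since otherwise $Z_n=\bE[Z_n]$ almost surely.

\begin{theorem}
Let $0<\alpha<\frac1{2r}$. For all $n\ge1$ and $t\ge0$,
\begin{equation}\label{eq:new}
  \bP\left(\|Z_n-\bE[Z_n]\|_F\ge t\right)\le 2\exp\left(\frac{-d\,t^2}{\alpha\sigma^2}\right).
\end{equation}
In particular \eqref{eq:old} holds, because $\|\cdot\|\le\|\cdot\|_F$ and $d\ge1$.
\end{theorem}

\begin{proof}
We begin by showing that if $M$ is a fixed matrix and $Y$ is a random matrix with $\bE[Y]=0$ and $\|Y\|_F\le b$, then
\begin{equation}\label{eq:step}
  \bE\cosh\|M+Y\|_F\le e^{b^2/2}\cosh\|M\|_F .
\end{equation}
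With $a=\|M\|_F$, we have $\|M+Y\|_F^2\le S:=a^2+2\langle M,Y\rangle+b^2$. The variable $S$ lies in the interval $[(a-b)^2,(a+b)^2]$, and its mean is the midpoint. The function $\cosh\sqrt s=\sum_{j\ge0}s^j/(2j)!$ is increasing and convex for $s\ge0$. Bounding it by its chord over this interval gives
\[
  \bE\cosh\|M+Y\|_F\le\bE\cosh\sqrt S\le\frac{\cosh(a-b)+\cosh(a+b)}2=\cosh a\cosh b,
\]
and \eqref{eq:step} follows from $\cosh b\le e^{b^2/2}$.

Now put $A=I-\alpha\Sigma$, $Z_0=I$ and $M_k=A^{n-k}Z_k-A^n$ for $0\le k\le n$, so that $M_0=0$. By independence, $M_n=Z_n-\bE[Z_n]$, and the increment
\[
  M_k-M_{k-1}=\alpha A^{n-k}(\Sigma-X_k)Z_{k-1}
\]
has mean zero given $X_1,\dots,X_{k-1}$. The matrices $\alpha X_k$, and hence their mean $\alpha\Sigma$, lie between $0$ and $\frac12I$. Thus $\|Z_{k-1}\|\le1$ and $q_i:=1-\alpha\lambda_i\in[\frac12,1]$. By \eqref{eq:c}, almost surely
\[
  \|M_k-M_{k-1}\|_F^2=\sum_{i=1}^d\|\bu_i^T(M_k-M_{k-1})\|^2
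  \le\sum_{i=1}^d\alpha^2c_i^2\lambda_i^2\,q_i^{2(n-k)}=:b_k^2 .
\]
Since $\alpha\lambda_i=1-q_i\le\frac23(1-q_i^2)$, summing over $k$ gives
\[
  \sum_{k=1}^n b_k^2\le\frac{2\alpha}3\sum_{i=1}^d c_i^2\lambda_i\,(1-q_i^{2n})\le\frac{\alpha\sigma^2}{2d}=:v .
\]

Let $\theta=t/v$. For $k=n,\dots,1$ in turn, condition on $X_1,\dots,X_{k-1}$ and apply \eqref{eq:step} with $M=\theta M_{k-1}$, $Y=\theta(M_k-M_{k-1})$ and $b=\theta b_k$. This yields $\bE\cosh\|\theta M_n\|_F\le e^{\theta^2v/2}$. By Markov's inequality,
\[
  \bP\left(\|M_n\|_F\ge t\right)\le\frac{e^{\theta^2v/2}}{\cosh(\theta t)}\le2e^{\theta^2v/2-\theta t}=2e^{-t^2/(2v)},
\]
which is \eqref{eq:new}.
\end{proof}

\end{document}
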